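\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\bs}[1]{\boldsymbol{\mathsf{#1}}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\zeroun}{\left]0,1\right[}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\setlist[enumerate]{label={\upshape(\roman*)},itemsep=0pt}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily A Direct Convergence Proof for Projective Splitting}
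\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We give a short direct proof of the weak convergence principle from
which M.~N.~B\`ui derived the convergence of the asynchronous
block-iterative projective splitting algorithm of P.~L.~Combettes
and J.~Eckstein. One estimate replaces the reduction to the warped
proximal algorithm, and it shows that the errors need not be assumed
bounded.

\bigskip

In \cite[Theorem~3]{Bui21}, B\`ui established a weak convergence
principle for finding a zero of the sum of a maximally monotone
operator and a skew operator. He obtained it from the convergence
theorem for warped proximal iterations \cite[Theorem~4.2]{BC20}.
The proof given here uses only the two classical facts below.
Notation is that of \cite{Livre}; in particular,
$J_A=(\Id+A)^{-1}$.

\begin{fact}
\label{f:1}
The following hold in a real Hilbert space $\bs{H}$.
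\begin{enumerate}
\item
\label{f:1i}
Let $\varnothing\neq\bs{C}\subset\bs{H}$ and let
$(\bs{x}_n)_{n\in\NN}$ be a sequence whose weak sequential cluster
points all lie in $\bs{C}$. If $(\|\bs{x}_n-\bs{z}\|)_{n\in\NN}$
converges for every $\bs{z}\in\bs{C}$, then $(\bs{x}_n)_{n\in\NN}$
has a weak limit in $\bs{C}$.
\item
\label{f:1ii}
If $\bs{A}\colon\bs{H}\to2^{\bs{H}}$ is maximally monotone and
$\bs{F}\colon\bs{H}\to\bs{H}$ is $\alpha$-strongly monotone and
$\rho$-Lipschitzian, where $0<\alpha\leq\rho$, then
$(\bs{F}+\bs{A})^{-1}$ is single-valued and everywhere defined.
\end{enumerate}
\end{fact}

Item \ref{f:1i} is Opial's lemma \cite[Lemma~2.47]{Livre}.
Item \ref{f:1ii} is needed in Theorem~\ref{t:1} only to give a
meaning to the iteration. It holds because, with
$\gamma=\alpha/\rho^2$, the points of
$(\bs{F}+\bs{A})^{-1}\bs{u}^*$ are the fixed points of
$\bs{y}\mapsto J_{\gamma\bs{A}}(\bs{y}-\gamma\bs{F}\bs{y}
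+\gamma\bs{u}^*)$. Since $J_{\gamma\bs{A}}$ is nonexpansive and
everywhere defined \cite[Corollary~23.9]{Livre}, this map is a
contraction of $\bs{H}$ with constant $\sqrt{1-\alpha^2/\rho^2}$.

The principle was designed for the following primal-dual system,
studied in \cite{CE18}.

\begin{problem}
\label{prob:1}
Let $I$ and $K$ be disjoint nonempty finite sets. For $i\in I$ and
$k\in K$, we are given real Hilbert spaces $\HH_i$ and $\GG_k$,
maximally monotone operators $A_i\colon\HH_i\to2^{\HH_i}$ and
$B_k\colon\GG_k\to2^{\GG_k}$, vectors $z_i^*\in\HH_i$ and
$r_k\in\GG_k$, and a bounded linear operator
$L_{k,i}\colon\HH_i\to\GG_k$. We seek a point in the set $\bs{Z}$
of all $((x_i)_{i\in I},(v_k^*)_{k\in K})$ that satisfy
\begin{equation}
(\forall i\in I)\;\;z_i^*-\sum_{k\in K}L_{k,i}^*v_k^*\in A_ix_i
\quad\text{and}\quad
(\forall k\in K)\;\;\sum_{i\in I}L_{k,i}x_i-r_k\in B_k^{-1}v_k^*.
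\end{equation}
\end{problem}

Combettes and Eckstein \cite{CE18} solved Problem~\ref{prob:1} by
relaxed projections onto half-spaces built from delayed and inexact
resolvent evaluations. Their analysis first proves that the normal
vectors of the half-spaces are bounded and then takes upper limits.
The same pattern is followed in \cite{Bui21} and, for summable
errors, in \cite{Mad26}. We bound the normal vector by the residual
of the resolvent step and the perturbation, and not by a constant.
One factor can then be cancelled in a quadratic inequality, and no a
priori bound is needed.

Without delays or perturbations this cancellation is known. It goes
back at least to Solodov and Svaiter \cite{SS99}, and related
estimates are used in \cite{Gis21,JE19}. The closest argument we
know is that of Marcavillaca and Rold\'an \cite[Theorem~3.5]{MR26},
where the warped resolvent is evaluated at the current iterate and
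the norm of the error is assumed to be at most a small multiple of
the residual. Our contribution is to observe that the error
conditions of \cite{Bui21} already contain the required bound, see
\eqref{e:cone}, and that the cancellation survives the perturbations
caused by delays, see \eqref{e:key}. The next statement is
\cite[Theorem~3]{Bui21} without its assumption that
$(\bs{f}_n^*)_{n\in\NN}$ is bounded.

\begin{theorem}
\label{t:1}
On a real Hilbert space $\bs{H}$, consider a maximally monotone
operator $\bs{A}\colon\bs{H}\to2^{\bs{H}}$ and a bounded linear
operator $\bs{S}=-\bs{S}^*$ such that
$\zer(\bs{A}+\bs{S})\neq\varnothing$. Fix $\bs{x}_0\in\bs{H}$,
$\varepsilon\in\zeroun$, and $0<\alpha\leq\rho<+\infty$. Let
$(\bs{F}_n)_{n\in\NN}$ be $\alpha$-strongly monotone
$\rho$-Lipschitzian operators from $\bs{H}$ to $\bs{H}$, and let
$(\lambda_n)_{n\in\NN}$ lie in $[\varepsilon,2-\varepsilon]$.
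Consider the iteration
\begin{equation}
\label{e:alg}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
\text{choose}\;\bs{u}_n,\;\bs{e}_n^*,\;\bs{f}_n^*\;
\text{in}\;\bs{H}\\
\bs{u}_n^*=\bs{F}_n\bs{u}_n-\bs{S}\bs{u}_n+\bs{e}_n^*+\bs{f}_n^*\\
\bs{y}_n=(\bs{F}_n+\bs{A})^{-1}\bs{u}_n^*\\
\bs{a}_n^*=\bs{u}_n^*-\bs{F}_n\bs{y}_n\\
\bs{y}_n^*=\bs{a}_n^*+\bs{S}\bs{y}_n\\
\pi_n=\scal{\bs{x}_n}{\bs{y}_n^*}-\scal{\bs{y}_n}{\bs{a}_n^*}\\
\theta_n=\lambda_n\pi_n/\|\bs{y}_n^*\|^2\;\;\text{if}\;\pi_n>0,
\;\;\text{and}\;\;\theta_n=0\;\;\text{otherwise}\\
\bs{x}_{n+1}=\bs{x}_n-\theta_n\bs{y}_n^*.
\end{array}
\right.
\end{array}
\end{equation}
It has the following properties.
\begin{enumerate}
\item
\label{t:1i}
$\sum_{n\in\NN}\|\bs{x}_{n+1}-\bs{x}_n\|^2<+\infty$.
\item
\label{t:1ii}
If $\bs{u}_n-\bs{x}_n\to\bs{0}$, $\bs{e}_n^*\to\bs{0}$, and, for
some $\delta\in\zeroun$,
\begin{equation}
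\label{e:err}
(\forall n\in\NN)\quad
\begin{cases}
\scal{\bs{u}_n-\bs{y}_n}{\bs{f}_n^*}\geq
-\delta\scal{\bs{u}_n-\bs{y}_n}{\bs{F}_n\bs{u}_n-\bs{F}_n\bs{y}_n}\\
\scal{\bs{a}_n^*+\bs{S}\bs{u}_n-\bs{e}_n^*}{\bs{f}_n^*}\leq
\delta\|\bs{a}_n^*+\bs{S}\bs{u}_n-\bs{e}_n^*\|^2,
\end{cases}
\end{equation}
then $(\bs{x}_n)_{n\in\NN}$ converges weakly to a zero of
$\bs{A}+\bs{S}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\scal{\bs{x}}{\bs{S}\bs{x}}=0$ for every $\bs{x}\in\bs{H}$,
the operator $\bs{A}+\bs{S}$ is monotone and
$\pi_n=\scal{\bs{x}_n-\bs{y}_n}{\bs{y}_n^*}$. By construction,
$\bs{y}_n^*\in(\bs{A}+\bs{S})\bs{y}_n$.

\ref{t:1i}:
Let $\bs{z}\in\zer(\bs{A}+\bs{S})$. Monotonicity gives
$\pi_n\leq\scal{\bs{x}_n-\bs{z}}{\bs{y}_n^*}$. If $\pi_n>0$, then
$\bs{y}_n^*\neq\bs{0}$, so that $\theta_n$ is well defined,
$\lambda_n\pi_n=\|\bs{x}_{n+1}-\bs{x}_n\|\,\|\bs{y}_n^*\|$, and
\[
\|\bs{x}_{n+1}-\bs{z}\|^2-\|\bs{x}_n-\bs{z}\|^2
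\leq-2\theta_n\pi_n+\theta_n^2\|\bs{y}_n^*\|^2
=-(2/\lambda_n-1)\|\bs{x}_{n+1}-\bs{x}_n\|^2.
\]
If $\pi_n\leq0$, then $\bs{x}_{n+1}=\bs{x}_n$. In both cases,
\begin{equation}
\label{e:fejer}
\pi_n\leq\varepsilon^{-1}\|\bs{x}_{n+1}-\bs{x}_n\|\,\|\bs{y}_n^*\|
\quad\text{and}\quad
\|\bs{x}_{n+1}-\bs{z}\|^2\leq\|\bs{x}_n-\bs{z}\|^2
-\frac{\varepsilon}{2}\|\bs{x}_{n+1}-\bs{x}_n\|^2.
\end{equation}
Thus $(\|\bs{x}_n-\bs{z}\|)_{n\in\NN}$ converges, and summation
yields \ref{t:1i}.

\ref{t:1ii}:
Put $\bs{q}_n=\bs{u}_n-\bs{y}_n$,
$\bs{g}_n^*=\bs{F}_n\bs{u}_n-\bs{F}_n\bs{y}_n$, and
$\bs{w}_n^*=\bs{a}_n^*+\bs{S}\bs{u}_n-\bs{e}_n^*$.
By \eqref{e:alg}, $\bs{f}_n^*=\bs{w}_n^*-\bs{g}_n^*$. Hence
\eqref{e:err} reads
$\scal{\bs{q}_n}{\bs{w}_n^*}\geq
(1-\delta)\scal{\bs{q}_n}{\bs{g}_n^*}$ and
$(1-\delta)\|\bs{w}_n^*\|^2\leq\scal{\bs{w}_n^*}{\bs{g}_n^*}$.
With $\nu=(1-\delta)\alpha$, the assumptions on $\bs{F}_n$ and the
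Cauchy--Schwarz inequality give
\begin{equation}
\label{e:cone}
\scal{\bs{q}_n}{\bs{w}_n^*}\geq\nu\|\bs{q}_n\|^2
\quad\text{and}\quad
\|\bs{w}_n^*\|\leq\frac{\rho}{1-\delta}\|\bs{q}_n\|.
\end{equation}
Now set $\kappa=1+\|\bs{S}\|+\rho/(1-\delta)$,
\[
\omega_n=\max\{\|\bs{q}_n\|,\|\bs{e}_n^*\|\},
\quad\text{and}\quad
\xi_n=\varepsilon^{-1}\|\bs{x}_{n+1}-\bs{x}_n\|
+\|\bs{u}_n-\bs{x}_n\|+\|\bs{e}_n^*\|.
\]
Since $\bs{y}_n^*=\bs{w}_n^*-\bs{S}\bs{q}_n+\bs{e}_n^*$, we obtain
$\|\bs{y}_n^*\|\leq\kappa\omega_n$ from \eqref{e:cone} and then,
using \eqref{e:fejer},
\begin{equation}
\label{e:key}
\nu\|\bs{q}_n\|^2
\leq\scal{\bs{q}_n}{\bs{y}_n^*-\bs{e}_n^*}
=\pi_n+\scal{\bs{u}_n-\bs{x}_n}{\bs{y}_n^*}
-\scal{\bs{q}_n}{\bs{e}_n^*}
\leq\kappa\xi_n\omega_n.
\end{equation}
As $\nu\leq\kappa$, we also have
$\nu\|\bs{e}_n^*\|^2\leq\kappa\xi_n\omega_n$. Therefore
$\nu\omega_n^2\leq\kappa\xi_n\omega_n$, that is,
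\begin{equation}
\label{e:res}
\omega_n\leq(\kappa/\nu)\xi_n.
\end{equation}
By \ref{t:1i} and the hypotheses, $\xi_n\to0$. Consequently
$\bs{y}_n^*\to\bs{0}$ and
$\bs{y}_n-\bs{x}_n=(\bs{u}_n-\bs{x}_n)-\bs{q}_n\to\bs{0}$.

Finally, suppose that a subsequence $(\bs{x}_{k_n})_{n\in\NN}$
converges weakly to $\bs{x}$. Then
$\bs{y}_{k_n}\rightharpoonup\bs{x}$ and, for every
$(\bs{p},\bs{p}^*)\in\gra\bs{A}$,
\[
0\leq\scal{\bs{y}_{k_n}-\bs{p}}{\bs{y}_{k_n}^*-\bs{S}\bs{p}-\bs{p}^*}
\to\scal{\bs{x}-\bs{p}}{-\bs{S}\bs{p}-\bs{p}^*}
=\scal{\bs{x}-\bs{p}}{-\bs{S}\bs{x}-\bs{p}^*}.
\]
The maximality of $\bs{A}$ forces $-\bs{S}\bs{x}\in\bs{A}\bs{x}$,
and Fact~\ref{f:1}\ref{f:1i} applies with
$\bs{C}=\zer(\bs{A}+\bs{S})$.
\end{proof}

We next deduce the convergence theorem of \cite{CE18}, in the form
stated in \cite[Corollary~4]{Bui21} but without the uniform bounds
imposed there on $\|e_{i,n}\|$ and $\|f_{k,n}\|$. The embedding in
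\eqref{e:alg} is that of \cite{Bui21}, which rests on the
monotone+skew model of \cite{BAC11}. We only arrange it so that
primal and dual blocks are treated together.

\begin{corollary}
\label{c:1}
In Problem~\ref{prob:1}, assume that $\bs{Z}\neq\varnothing$. Fix
$T\in\NN$, $D\in\NN$, and $\varepsilon\in\zeroun$. Let
$(I_n)_{n\in\NN}$ and $(K_n)_{n\in\NN}$ be nonempty subsets of $I$
and $K$, respectively, with
\begin{equation}
\label{e:blocks}
I_0=I,\quad K_0=K,\quad\text{and}\quad(\forall n\in\NN)\;\;
\bigcup_{m=n}^{n+T}(I_m\cup K_m)=I\cup K.
\end{equation}
For all $i\in I$, $k\in K$, and $n\in\NN$, take $c_i(n)$ and
$d_k(n)$ in $\NN\cap[n-D,n]$, $\gamma_{i,n}$ and $\mu_{k,n}$ in
$[\varepsilon,1/\varepsilon]$, and
$\lambda_n\in[\varepsilon,2-\varepsilon]$. Starting from points
$x_{i,0}\in\HH_i$ and $v_{k,0}^*\in\GG_k$, run
\begin{equation}
\label{e:ps}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
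\left\lfloor
\begin{array}{l}
\text{for}\;i\in I_n\\
\left\lfloor
\begin{array}{l}
\text{choose}\;e_{i,n}\in\HH_i\\
l_{i,n}^*=\sum_{k\in K}L_{k,i}^*v_{k,c_i(n)}^*\\
a_{i,n}=J_{\gamma_{i,c_i(n)}A_i}\big(x_{i,c_i(n)}
+\gamma_{i,c_i(n)}(z_i^*-l_{i,n}^*)+e_{i,n}\big)\\
a_{i,n}^*=\gamma_{i,c_i(n)}^{-1}(x_{i,c_i(n)}-a_{i,n}+e_{i,n})
-l_{i,n}^*
\end{array}
\right.\\
\text{for}\;k\in K_n\\
\left\lfloor
\begin{array}{l}
\text{choose}\;f_{k,n}\in\GG_k\\
l_{k,n}=\sum_{i\in I}L_{k,i}x_{i,d_k(n)}\\
b_{k,n}=r_k+J_{\mu_{k,d_k(n)}B_k}\big(l_{k,n}
+\mu_{k,d_k(n)}v_{k,d_k(n)}^*+f_{k,n}-r_k\big)\\
b_{k,n}^*=v_{k,d_k(n)}^*
+\mu_{k,d_k(n)}^{-1}(l_{k,n}-b_{k,n}+f_{k,n})
\end{array}
\right.\\
(\forall i\in I\smallsetminus I_n)\;\;
(a_{i,n},a_{i,n}^*)=(a_{i,n-1},a_{i,n-1}^*)\\
(\forall k\in K\smallsetminus K_n)\;\;
(b_{k,n},b_{k,n}^*)=(b_{k,n-1},b_{k,n-1}^*)\\
(\forall i\in I)\;\;
t_{i,n}^*=a_{i,n}^*+\sum_{k\in K}L_{k,i}^*b_{k,n}^*\\
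(\forall k\in K)\;\;
t_{k,n}=b_{k,n}-\sum_{i\in I}L_{k,i}a_{i,n}\\
\pi_n=\sum_{i\in I}\big(\scal{x_{i,n}}{t_{i,n}^*}
-\scal{a_{i,n}}{a_{i,n}^*}\big)
+\sum_{k\in K}\big(\scal{t_{k,n}}{v_{k,n}^*}
-\scal{b_{k,n}}{b_{k,n}^*}\big)\\
\tau_n=\sum_{i\in I}\|t_{i,n}^*\|^2+\sum_{k\in K}\|t_{k,n}\|^2\\
\theta_n=\lambda_n\pi_n/\tau_n\;\;\text{if}\;\pi_n>0,
\;\;\text{and}\;\;\theta_n=0\;\;\text{otherwise}\\
(\forall i\in I)\;\;x_{i,n+1}=x_{i,n}-\theta_nt_{i,n}^*\\
(\forall k\in K)\;\;v_{k,n+1}^*=v_{k,n}^*-\theta_nt_{k,n}.
\end{array}
\right.
\end{array}
\end{equation}
Assume that, for some $\sigma$ and $\zeta$ in $\zeroun$, the errors
satisfy
\begin{equation}
\label{e:errI}
(\forall n\in\NN)(\forall i\in I_n)\quad
\begin{cases}
\scal{x_{i,c_i(n)}-a_{i,n}}{e_{i,n}}
\geq-\sigma\|x_{i,c_i(n)}-a_{i,n}\|^2\\
\scal{e_{i,n}}{a_{i,n}^*+l_{i,n}^*}
\leq\sigma\gamma_{i,c_i(n)}\|a_{i,n}^*+l_{i,n}^*\|^2
\end{cases}
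\end{equation}
and
\begin{equation}
\label{e:errK}
(\forall n\in\NN)(\forall k\in K_n)\quad
\begin{cases}
\scal{l_{k,n}-b_{k,n}}{f_{k,n}}\geq-\zeta\|l_{k,n}-b_{k,n}\|^2\\
\scal{f_{k,n}}{b_{k,n}^*-v_{k,d_k(n)}^*}
\leq\zeta\mu_{k,d_k(n)}\|b_{k,n}^*-v_{k,d_k(n)}^*\|^2.
\end{cases}
\end{equation}
Then $((x_{i,n})_{i\in I},(v_{k,n}^*)_{k\in K})_{n\in\NN}$ has a
weak limit, which belongs to $\bs{Z}$.
\end{corollary}

\begin{proof}
Let $\bs{H}$ be the Hilbert direct sum of all the spaces $\HH_i$ and
$\GG_k$, and write $[\bs{x}]_j$ for the component of
$\bs{x}\in\bs{H}$ with index $j\in I\cup K$. For
$\bs{x}=((x_i)_{i\in I},(v_k^*)_{k\in K})$, put
\begin{align*}
\bs{A}\bs{x}&=\prod_{i\in I}(A_ix_i-z_i^*)\times
\prod_{k\in K}(B_k^{-1}v_k^*+r_k),\\
\bs{S}\bs{x}&=\bigg(\Big(\sum_{k\in K}L_{k,i}^*v_k^*\Big)_{i\in I},
\Big(-\sum_{i\in I}L_{k,i}x_i\Big)_{k\in K}\bigg).
\end{align*}
Inversion, translation, and finite products preserve maximal
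monotonicity \cite[Propositions~20.22 and~20.23]{Livre}, so $\bs{A}$
is maximally monotone. Also, $\bs{S}$ is linear and bounded,
$\bs{S}^*=-\bs{S}$, and $\zer(\bs{A}+\bs{S})=\bs{Z}$. Set
$\bs{x}_n=((x_{i,n})_{i\in I},(v_{k,n}^*)_{k\in K})$,
\[
\bs{y}_n=\big((a_{i,n})_{i\in I},(b_{k,n}^*)_{k\in K}\big),
\quad\text{and}\quad
\bs{a}_n^*=\big((a_{i,n}^*)_{i\in I},(b_{k,n})_{k\in K}\big).
\]
The resolvent steps give $a_{i,n}^*+z_i^*\in A_ia_{i,n}$ and
$b_{k,n}^*\in B_k(b_{k,n}-r_k)$, that is,
$\bs{a}_n^*\in\bs{A}\bs{y}_n$. Moreover,
$\bs{a}_n^*+\bs{S}\bs{y}_n=((t_{i,n}^*)_{i\in I},(t_{k,n})_{k\in K})$,
so $\pi_n$, $\theta_n$, and $\bs{x}_{n+1}$ are computed as in
\eqref{e:alg}.

Given $n\in\NN$ and $j\in I\cup K$, let $m=m_j(n)$ be the largest
integer $m\leq n$ such that $j\in I_m\cup K_m$. Let
$\ell=\ell_j(n)$ be $c_j(m)$ if $j\in I$, and $d_j(m)$ if $j\in K$.
By \eqref{e:blocks}, $n-T-D\leq\ell\leq n$. Define $\bs{u}_n$ and
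$\bs{e}_n^*$ by
\begin{equation}
\label{e:delay}
[\bs{u}_n]_j=[\bs{x}_{\ell_j(n)}]_j
\quad\text{and}\quad
[\bs{e}_n^*]_j=[\bs{S}(\bs{u}_n-\bs{x}_{\ell_j(n)})]_j,
\end{equation}
and put $\bs{q}_n=\bs{u}_n-\bs{y}_n$ and
$\bs{w}_n^*=\bs{a}_n^*+\bs{S}\bs{u}_n-\bs{e}_n^*$, as before. The
following table lists their components, and its last two columns
define a vector $\bs{f}_n^*$ and scalars $\varphi_{j,n}$:
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|cc|cc}
&[\bs{q}_n]_j&[\bs{w}_n^*]_j&[\bs{f}_n^*]_j&\varphi_{j,n}\\
\hline
j\in I&x_{j,\ell}-a_{j,m}&a_{j,m}^*+l_{j,m}^*
&\gamma_{j,\ell}^{-1}e_{j,m}&\gamma_{j,\ell}^{-1}\\
j\in K&v_{j,\ell}^*-b_{j,m}^*&b_{j,m}-l_{j,m}
&f_{j,m}&\mu_{j,\ell}
\end{array}
\]
Let $\bs{F}_n$ multiply the component of index $j$ by
$\varphi_{j,n}$. This operator is $\varepsilon$-strongly monotone
and $(1/\varepsilon)$-Lipschitzian. The formulas for $a_{j,m}^*$ and
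$b_{j,m}^*$ in \eqref{e:ps} state that
$\bs{w}_n^*=\bs{F}_n\bs{q}_n+\bs{f}_n^*$, that is,
\[
\bs{F}_n\bs{y}_n+\bs{a}_n^*
=\bs{F}_n\bs{u}_n-\bs{S}\bs{u}_n+\bs{e}_n^*+\bs{f}_n^*.
\]
Since $\bs{a}_n^*\in\bs{A}\bs{y}_n$, all the relations in
\eqref{e:alg} hold. With $\delta=\max\{\sigma,\zeta\}$, conditions
\eqref{e:errI} and \eqref{e:errK} at iteration $m$ give
\[
\scal{[\bs{q}_n]_j}{[\bs{f}_n^*]_j}
\geq-\delta\varphi_{j,n}\|[\bs{q}_n]_j\|^2
\quad\text{and}\quad
\scal{[\bs{w}_n^*]_j}{[\bs{f}_n^*]_j}
\leq\delta\|[\bs{w}_n^*]_j\|^2,
\]
and summing over $j$ yields \eqref{e:err}.

Lastly, $\bs{x}_n-\bs{x}_{\ell_j(n)}$ is the sum of the last
$n-\ell_j(n)\leq T+D$ steps, so it is square summable by
Theorem~\ref{t:1}\ref{t:1i}. In view of \eqref{e:delay}, the same is
true of $\bs{u}_n-\bs{x}_n$, hence of
$\bs{u}_n-\bs{x}_{\ell_j(n)}$, and hence of $\bs{e}_n^*$. In
particular, $\bs{u}_n-\bs{x}_n\to\bs{0}$ and $\bs{e}_n^*\to\bs{0}$,
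and Theorem~\ref{t:1}\ref{t:1ii} applies.
\end{proof}

\begin{remark}
\label{r:1}
We close by comparing the argument with \cite{Bui21}.
\begin{enumerate}
\item
The proof of \cite[Theorem~3]{Bui21} invokes the sum theorem for
maximally monotone operators and inverts the kernels
$\bs{F}_n-\bs{S}$ to produce auxiliary points. It then bounds
$(\bs{y}_n)_{n\in\NN}$ and $(\bs{y}_n^*)_{n\in\NN}$ through the
Lipschitz continuity of $(\bs{F}_n+\bs{A})^{-1}$, and obtains
$\bs{f}_n^*\to\bs{0}$ from two successive arguments with upper
limits. It ends with an appeal to \cite[Theorem~4.2]{BC20}, whose
proof carries out a further residual analysis at the auxiliary
points. All of these steps are replaced by
\eqref{e:cone}--\eqref{e:res}. The rest of our proof, namely the
Fej\'er inequality and the identification of the cluster points, is
the standard argument on which \cite{BC20} also relies; see
\cite{Com24}.
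\item
The relative error conditions come from \cite{ES09,CE18}. For scalar
step sizes, it is customary to turn both of them into lower bounds
on a scalar product, and to assume separately that the errors are
bounded; see, e.g., \cite{JE18}. In \eqref{e:cone}, the second
condition serves instead as an upper bound on $\|\bs{w}_n^*\|$.
Boundedness becomes a consequence, since
$\|\bs{f}_n^*\|\leq\|\bs{w}_n^*\|+\|\bs{g}_n^*\|
\leq2\kappa\omega_n\to0$. In Corollary~\ref{c:1},
$(\xi_n)_{n\in\NN}$ is square summable, so \eqref{e:res} also gives
$\sum_{n\in\NN}(\|\bs{x}_n-\bs{y}_n\|^2+\tau_n)<+\infty$.
\item
B\`ui's interpretation of \eqref{e:alg} as a warped proximal
algorithm is retained. Following \cite{Bui21}, set
$\bs{M}=\bs{A}+\bs{S}$, $\bs{K}_n=\bs{F}_n-\bs{S}$, and
$\widetilde{\bs{x}}_n=\bs{K}_n^{-1}\bs{u}_n^*$. This point exists by
Fact~\ref{f:1}\ref{f:1ii}, applied with the zero operator, because
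$\bs{K}_n$ is $\alpha$-strongly monotone and
$(\rho+\|\bs{S}\|)$-Lipschitzian. Then
$\bs{y}_n=(\bs{K}_n+\bs{M})^{-1}(\bs{K}_n\widetilde{\bs{x}}_n)$ and
$\bs{y}_n^*=\bs{K}_n\widetilde{\bs{x}}_n-\bs{K}_n\bs{y}_n$, which is
the warped proximal step. Under the assumptions of
Theorem~\ref{t:1}\ref{t:1ii},
$\alpha\|\widetilde{\bs{x}}_n-\bs{y}_n\|\leq\|\bs{y}_n^*\|\to0$.
Hence the condition $\widetilde{\bs{x}}_n-\bs{x}_n\to\bs{0}$ of
\cite[Theorem~4.2]{BC20} is met. Conversely, the warped proximal
convergence result used in \cite[Fact~1]{Bui21} is the case
$\bs{S}=\bs{0}$ and $\bs{e}_n^*=\bs{f}_n^*=\bs{0}$ of
Theorem~\ref{t:1} and \eqref{e:fejer}, so it has been proved above
as well.
\end{enumerate}
\end{remark}

\end{document}
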